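\documentclass[11pt]{article}
\usepackage{natbib,fullpage,parskip,times,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bM}{\overline{M}}

\title{Learning Rationalizable Equilibria Requires Correlated Beliefs:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Correlated Equilibria (CE) and Coarse Correlated Equilibria (CCE) that use only rationalizable actions are known to be learnable from polynomially many samples. That result lets a player believe that her opponents correlate in arbitrary ways. In the original definition of Bernheim and Pearce, she must believe that they act independently. We prove that under the original definition, learning a $\Delta$-rationalizable $\epsilon$-CCE of a game with $N$ players and $A$ actions takes $A^{\Theta(N)}$ samples. This holds without noise, for all fixed $\epsilon+\Delta<1$, large $A$ and $N\ge\ln A$. We then determine how much correlation efficient learning needs. Let beliefs be mixtures of $k$ product distributions, and let $\alpha=\epsilon+\Delta\le1/2$. For both CE and CCE, the sample complexity drops from exponential in $N$ to polynomial at
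\[
k=\Theta\left(\min\left\{A,\ \frac{\ln(2+A\alpha^2)}{\alpha^2}\right\}\right).
\]
For independent beliefs we also show that three actions per player already force exponential communication and, at inverse polynomial accuracy, PPAD-hardness. The main construction is a game in which each player can predict a hidden target whenever the others act independently, although no efficient algorithm can find play in which the players predict it.
\end{abstract}

\section{Introduction}

The theory of learning in games offers two kinds of solutions. Nash equilibria are behaviorally convincing, but finding one takes a number of samples exponential in the number of players \citep{bab16}. Correlated equilibria (CE) and coarse correlated equilibria (CCE) are cheap to learn, but their approximate versions can recommend actions that no rational player would choose \citep{vz13,wxy21,pglm26}.

\citet{wkbj22} proposed a middle ground: approximate CE and CCE that use only \emph{rationalizable} actions, the actions consistent with common knowledge of rationality. They learned such equilibria with polynomially many samples. This suggests that rational behavior can be added to no-regret learning at a modest price.

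With three or more players, however, rationalizability has two meanings. \citet{ber84} and \citet{pea84} require each action to be a best response to a belief in which the opponents randomize \emph{independently}. The correlated version \citep{bd87} allows any joint belief, and coincides with iterated strict dominance. \citet{wkbj22} state that they use the correlated version, and their algorithms depend on it. A no-regret learner responds to the time average of her opponents' play, which is correlated even if they act independently in every round.

Equilibria that are rationalizable in the original sense always exist, since every Nash equilibrium is one. A single rationalizable action profile is also easy to find, by iterating best responses. This leads to the following question.
\begin{center}
\emph{Can rationalizable equilibria be learned efficiently under independent beliefs?\\ If not, how much correlation must a player be willing to believe in?}
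\end{center}

We answer both parts. We measure the correlation in a belief by its \emph{rank}, the number of product distributions it mixes. Rank one gives the Bernheim--Pearce definition and unbounded rank gives the correlated one. The equilibrium itself may always be arbitrarily correlated. Throughout,
\begin{equation}\label{eq:kappa}
\alpha=\epsilon+\Delta,\qquad \kappa(A,\alpha)=\min\left\{A,\ \frac{\ln(2+A\alpha^2)}{\alpha^2}\right\}.
\end{equation}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Rank of beliefs} & \textbf{Cost} & \textbf{Reference}\\ \hline
Unbounded & polynomially many samples & \citet{wkbj22}\\ \hline
$k\ge C\kappa(A,\alpha)$ & polynomially many samples & Theorem~\ref{thm:upper}\\ \hline
$k\le c\,\kappa(A,\alpha)$ & $\exp(\Omega(\alpha^2N))$ samples & Theorem~\ref{thm:threshold}\\ \hline
$k=1$, any fixed $\alpha<1$ & $A^{\Theta(N)}$ samples & Theorem~\ref{thm:bp}\\ \hline
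$k=1$, $A=3$, small $\alpha$ & $2^{\Omega(N)}$ bits of communication & Theorem~\ref{thm:warm}\\ \hline
\end{tabular}
\caption{The cost of finding a $\Delta$-rationalizable $\epsilon$-CCE or $\epsilon$-CE with $N$ players and $A$ actions each. The constants $c,C$ are universal. The theorems give the parameter ranges.}
\label{tab}
\end{table}

Table~\ref{tab} lists the results.
\begin{itemize}
\item Under the Bernheim--Pearce definition, learning the whole game is optimal up to a constant in the exponent. This holds for all tolerances with $\epsilon+\Delta<1$. For $\epsilon+\Delta>1$ the CCE problem is easy.
\item We locate the boundary between exponential and polynomial sample complexity at rank $\kappa(A,\alpha)$, up to a universal constant factor, for all $A$ and all $\alpha\le1/2$. When $\alpha\le A^{-1/2}$ the required rank is $\Omega(A)$, while rank $A+1$ is already equivalent to unrestricted correlation.
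\item For independent beliefs, we reduce Nash equilibrium to rationalizable CCE in games with three actions. This gives PPAD-hardness and rules out fast uncoupled dynamics, even for players who know their own payoff functions.
\end{itemize}
The difficulty is not in recognizing rationalizable actions. In our hard games we may tell the algorithm the one action each player has to avoid, and accept any approximate CCE that avoids it.

\subsection{Related work}

\paragraph{Learning rationalizable behavior.}
\citet{wxy21} gave bandit dynamics that remove iteratively dominated actions. \citet{wkbj22} improved the rate and combined it with equilibrium guarantees. Both papers use correlated beliefs. The second proves that deciding whether a given action is rationalizable takes exponentially many samples, and its algorithms avoid that task. Our upper bound adds a sparsification step to its support expansion scheme. We know of no earlier complexity result for equilibria that are rationalizable under independent beliefs.

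\paragraph{Lower bounds for equilibria.}
Approximate Nash equilibria need exponentially many queries \citep{bab16} and exponential communication \citep{br17}. Exact CE need exponentially many queries \citep{hn18}, and CCE with nontrivial welfare are NP-hard to find \citep{bl15}. \citet{bor10} showed that independent punishments make equilibria of repeated games hard to compute. Another line of work proves hardness for \emph{sparse} CCE, where the output must mix few product distributions \citep{fgk23,cdfgp26}. Those reductions use the sparsity of the output to extract a Nash equilibrium. Our outputs have unrestricted rank, so they do not apply.

\paragraph{Origins of the techniques.}
The warm-up replaces players by populations, as is common for Lipschitz games \citep{as13}. The main construction hides a chain of random vectors that can only be discovered in order, an idea that goes back to \citet{nem94}. Its selection rule adapts the recursion on dyadic intervals used for private interior points \citep{bnsv15,klmns20}. The stability we need from that rule is a form of list replicability \citep{dpvv23}. Our payoff tables are related to lower bounds on the support of strategies in zero-sum games \citep{alt94}.

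\section{Preliminary}

A game has $N$ players, action sets $\cA_i$ of size at most $A$, and payoffs $u_i:\prod_j\cA_j\to[0,1]$. We write $z$ for an action profile and extend payoffs to distributions by taking expectations. The tolerances $\epsilon$ and $\Delta$ are positive.

\paragraph{Feedback.}
A \emph{sample} at $z$ returns a random vector in $[0,1]^N$ with mean $(u_i(z))_i$. A \emph{query} returns this mean exactly. Our upper bounds use samples. Our sample lower bounds hold even for queries. They allow centralized, adaptive, randomized algorithms with unlimited computation, whose output may be any distribution.

\subsection{Rationalizability}

A \emph{belief} of player $i$ is a distribution on $\prod_{j\ne i}\cA_j$. It has \emph{rank $k$} if it is a convex combination of at most $k$ product distributions.

\begin{definition}[$(k,\Delta)$-rationalizability]\label{def:rat}
Let $\cR_i^0=\cA_i$. Let $\cR_i^{l+1}$ be the set of $a\in\cA_i$ for which some rank-$k$ belief $\mu$ supported on $\prod_{j\neq i}\cR_j^l$ satisfies
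\[
u_i(a,\mu)>\max_{b\in\cA_i}u_i(b,\mu)-\Delta .
\]
The actions in $\cR_i=\bigcap_l\cR_i^l$ are \emph{$(k,\Delta)$-rationalizable}.
\end{definition}

The sets $\cR_i^l$ are nonempty and decrease with $l$, so they stabilize within $NA$ steps. Hence any action that satisfies the displayed inequality for a rank-$k$ belief on $\prod_{j\ne i}\cR_j$ belongs to $\cR_i$. We call this the \emph{closure property}.

The case $k=1$ is the Bernheim--Pearce definition with tolerance $\Delta$. By the minimax theorem, the case $k=\infty$ is the definition of \citet{wkbj22}. By Carath\'eodory's theorem, so is every $k\ge A+1$. The rank is irrelevant when $N=2$. It is also irrelevant when $A=2$, because the condition is then linear in $\mu$ and point beliefs suffice.

\subsection{Equilibria in games}

\begin{definition}
A distribution $\Pi$ on action profiles is an \emph{$\epsilon$-CE} if
$\E_{z\sim\Pi}[u_i(\phi(z_i),z_{-i})-u_i(z)]\le\epsilon$
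for every $i$ and every $\phi:\cA_i\to\cA_i$. It is an \emph{$\epsilon$-CCE} if this holds for constant maps $\phi$. It is \emph{$(k,\Delta)$-rationalizable} if it is supported on $\prod_i\cR_i$.
\end{definition}

Every $\epsilon$-CE is an $\epsilon$-CCE, so we prove upper bounds for CE and lower bounds for CCE.

\subsection{Connection between equilibria and rationalizability}\label{sec:naive}

Suppose we estimate every payoff within $\min\{\epsilon,\Delta\}/4$ and take an exact Nash equilibrium of the estimated game. This is an $\epsilon$-CE of the true game. Each action in its support is within $\Delta/2$ of optimal against the others' equilibrium strategies, which form a product belief. By induction on $l$, the support is $(1,\Delta)$-rationalizable. Thus the problem is solvable for every $k$ with probability $1-\delta$, using $O(A^N\ln(NA^N/\delta)/\min\{\epsilon,\Delta\}^2)$ samples.

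\section{Warm-up: Three Actions Suffice to Encode Nash Equilibrium}\label{sec:warm}

Consider an action that pays what the player would have earned by seeing the others' moves in advance, minus a small fee. Suppose her payoff depends on large populations of opponents. If they act independently, there is almost nothing to see and the fee is wasted, so the action is not rationalizable. Yet it remains available as a deviation. A CCE that avoids it must therefore have the players nearly best respond to the \emph{realized} populations, which is the Nash condition.

\begin{theorem}\label{thm:warm}
The following hold for games with three actions per player.
\begin{enumerate}
\item[(i)] Let the payoff functions be divided between two parties. For some constant $\epsilon>0$, every randomized protocol by which they agree on a $(1,\epsilon)$-rationalizable $\epsilon$-CCE with probability $0.9$ uses $2^{\Omega(N)}$ bits.
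\item[(ii)] If the payoffs are given by circuits, it is PPAD-hard to list the support of a $(1,1/N)$-rationalizable $(1/N)$-CCE.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:warm}. In uncoupled dynamics, each player knows her own payoff function and observes past play. Two parties can simulate a round with $O(N)$ bits \citep{hm10}. By (i), the empirical distribution of any such dynamics needs $2^{\Omega(N)}$ rounds in the worst case to become a rationalizable approximate CCE.

This argument needs small tolerances. It also stops working at rank two, because foresight is valuable against a mixture of two different product distributions. Section~\ref{sec:lower} removes both limits with a different construction.

\section{Learning Rationalizable Equilibria above the Threshold}\label{sec:upper}

Algorithm~\ref{alg} follows the support expansion scheme of \citet{wkbj22}. It keeps a subgame of rationalizable actions, solves it, and adds good replies until no new ones appear. The added step replaces each belief by one with at most $k$ support points and nearly the same payoff vector. The larger of the two tolerances absorbs the resulting error.

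\begin{algorithm}[h]
\caption{Support Expansion with Low-Rank Beliefs}\label{alg}
\begin{algorithmic}[1]
\STATE From any profile, iterate simultaneous empirical best responses $NA$ times, reaching $z^\star$
\STATE $S_i\gets\{z_i^\star\}$ for all $i$
\REPEAT
\STATE Learn an $(\epsilon/2)$-CE $\Pi$ of the subgame $\prod_iS_i$ with polynomial support
\STATE Estimate $u_i(b,z_{-i})$ by $\hat u_i(b,z_{-i})$ for all $i$, $b\in\cA_i$ and $z$ in the support of $\Pi$
\FOR{each player $i$ and each action $a$ that $\Pi$ recommends to her}
\STATE $\mu\gets$ the law of $z_{-i}$ under $\Pi$ given $z_i=a$
\STATE Find $\mu'$ on at most $k$ support points of $\mu$ with $\|\hat u_i(\cdot,\mu)-\hat u_i(\cdot,\mu')\|_\infty\le\alpha/16$
\STATE Add to $S_i$ a maximizer of $\hat u_i(\cdot,\mu)$ if $\Delta\ge\epsilon$, and of $\hat u_i(\cdot,\mu')$ otherwise
\ENDFOR
\UNTIL{no set $S_i$ has grown}
\RETURN $\Pi$
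\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that if $\alpha\le1$ and $k\ge C\kappa(A,\alpha)$, Algorithm~\ref{alg} returns a $(k,\Delta)$-rationalizable $\epsilon$-CE with probability $1-\delta$. It uses $\mathrm{poly}(N,A,1/\epsilon,1/\Delta,\ln(1/\delta))$ samples.
\end{theorem}

\begin{remark}\label{rem:large}
If $\epsilon+\Delta>1$, a variant finds a $(1,\Delta)$-rationalizable $\epsilon$-CCE. Its sample complexity is polynomial in the same quantities and $1/(\epsilon+\Delta-1)$.
\end{remark}

Both statements are proved in Appendix~\ref{app:upper}.

\section{Exponential Lower Bounds below the Threshold}\label{sec:lower}

In the hard game, each player either guesses her own coordinate of a target word or quits for a fixed payoff. The target depends on the action profile and moves away whenever the players guess it well. We describe the components in turn.

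\textbf{A guessing table.}
A \emph{table} is a function $M:\cB\times\Sigma\to[0,1]$, where $\cB$ is a finite set of guesses and $\Sigma$ is a finite alphabet. We require every row to have the same average $\bM$ over $\Sigma$. Define
\[
\val_m=\min_{w}\ \max_{b\in\cB}\ \sum_{\sigma}w(\sigma)M(b,\sigma),
\]
where $w$ ranges over distributions on at most $m$ symbols. A blind guess earns $\bM$, while a player facing a known distribution on $m$ symbols can earn $\val_m$. Each player's action set is $\cB\cup\{*\}$, where $*$ means quitting. We set $M(*,\sigma)=\bM$.

\textbf{A hidden chain.}
Fix $\gamma\in(0,1)$ and an integer $T\ge2$. Draw words $c_1,\dots,c_{T+1}\in\Sigma^N$ independently and uniformly. For $t\in[T]$ define
\begin{equation}\label{eq:score}
s_t(z)=\frac1N\sum_{i=1}^NM(z_i,c_t(i)),\qquad
g_t(z)=\max_{t\le\tau\le T}\big(s_\tau(z)-\bM-\gamma\big)^+ .
\end{equation}
Thus $g_t(z)$ measures how well $z$ matches some word at position $t$ or later. The vector $g(z)$ lies in the set $\cG$ of nonincreasing vectors in $[0,1]^T$. Changing one action moves each of its coordinates by at most $1/N$.

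\textbf{A stable choice of target.}
The obvious target is the word following the last well-matched one. That choice is unstable: when many scores are near the cutoff, small fluctuations spread the target over many positions. The next lemma gives a rule for which small fluctuations reach only $18$ positions. The size of the allowed fluctuations shrinks only like $1/\ln\ln T$, so the chain can be exponentially long. Let
\begin{equation}\label{eq:eta}
H=\lceil\log_2(1+\log_2(T+1))\rceil,\qquad \eta=\frac{\gamma}{16H+32}.
\end{equation}

\begin{lemma}[Stable selection]\label{lem:select}
There is a map $\Phi$ from $\cG$ to distributions on $[T+1]$ with these properties.
\begin{enumerate}
\item[(a)] If $\Phi_t(g)>0$ and $t\le T$, then $g_t<\gamma$.
\item[(b)] If $\Phi_t(g)>0$ and $t\ge2$, then $g_{t-1}>0$.
\item[(c)] For each $g^\circ\in\cG$, some set of at most $18$ positions supports $\Phi(g)$ for all $g\in\cG$ with $\|g-g^\circ\|_\infty\le\eta$.
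\item[(d)] $\|\Phi(g)-\Phi(g')\|_1\le(72/\eta)\|g-g'\|_\infty$ for all $g,g'\in\cG$.
\end{enumerate}
\end{lemma}

\textbf{Payoffs.}
For a quitting payoff $q\in[\bM,1]$, the game is
\begin{equation}\label{eq:game}
u_i(z)=\begin{cases}\sum_{t=1}^{T+1}\Phi_t(g(z))\,M(z_i,c_t(i))&\text{if }z_i\in\cB,\\ q&\text{if }z_i=*.\end{cases}
\end{equation}

\subsection{Theoretical Guarantee}

Different tables give the two main theorems. The first shows that the rank in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:threshold}
There are universal constants $c,C>0$ with the following property. Suppose that
\[
\alpha=\epsilon+\Delta\le\tfrac12,\qquad 1\le k\le c\,\kappa(A,\alpha),\qquad N\ge C\alpha^{-2}\ln^2(1/\alpha).
\]
For every algorithm making fewer than $\exp(\alpha^2N/200)$ queries, there is a game with $N$ players and at most $A$ actions each on which it outputs a $(k,\Delta)$-rationalizable $\epsilon$-CCE with probability at most $0.1$.
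\end{theorem}

The second covers the Bernheim--Pearce definition, and matches Section~\ref{sec:naive} up to the constant in the exponent.

\begin{theorem}\label{thm:bp}
Fix $k\ge1$ and $\epsilon,\Delta>0$ with $\epsilon+\Delta<1$. There are $c,A_0>0$ such that for all $A\ge A_0$ and $N\ge\ln A$, the conclusion of Theorem~\ref{thm:threshold} holds for every algorithm making fewer than $A^{cN}$ queries.
\end{theorem}

\subsubsection{Overview of the analysis}

The analysis has three steps. Appendix~\ref{app:lower} contains the proofs of the lemmas and the choice of tables.

\textbf{Step 1: Quitting is not rationalizable.}
Under a product belief, $g(z)$ concentrates, so the target almost always lies among $18$ positions. Under a rank-$k$ belief it almost always lies among $18k$ positions.

\begin{lemma}\label{lem:predict}
For every choice of the words, every player $i$ and every rank-$k$ belief $\mu$,
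\[
\max_{b\in\cB}u_i(b,\mu)\ge\val_{18k}-\beta,\qquad\text{where }\ \beta=\frac{72}{\eta N}+\frac6\eta e^{-\eta^2N/2}.
\]
\end{lemma}

\textbf{Step 2: Efficient algorithms do little better than blind guessing.}
By property (b), each query is likely to reveal at most one new word. By property (a), the players match the target poorly until the end of the chain is found. Let $\rho=\max_z\Pr[s_1(z)>\bM+\gamma]$, where the probability is over $c_1$. Let $\zeta(\Pi)$ be the expected fraction of players who quit under $\Pi$.

\begin{lemma}\label{lem:hard}
Let $\Pi$ be the output of an algorithm making fewer than $T$ queries. With probability at least $1-T^2\rho-\rho/\gamma$ over the words and the algorithm,
\[
\frac1N\sum_{i=1}^Nu_i(\Pi)\le\bM+3\gamma+(q-\bM)\,\zeta(\Pi).
\]
\end{lemma}

\textbf{Step 3: Place the quitting payoff between the two bounds.}
Suppose that
\begin{equation}\label{eq:cond}
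\val_{18k}\ge\bM+\epsilon+\Delta+5\gamma,\qquad \beta\le\gamma,\qquad T^2\rho+\rho/\gamma\le0.1 .
\end{equation}
Set $q=\val_{18k}-\Delta-\gamma$, so that $q-\bM\ge\epsilon+4\gamma$. By Lemma~\ref{lem:predict}, every rank-$k$ belief admits a guess worth at least $q+\Delta$. Hence $*\notin\cR_i^1$ for every $i$.

An $\epsilon$-CCE pays every player at least $q-\epsilon$. By Lemma~\ref{lem:hard}, with probability at least $0.9$ the output either is not an $\epsilon$-CCE or satisfies
\begin{equation}\label{eq:zeta}
\zeta(\Pi)\ge1-\frac{\epsilon+3\gamma}{q-\bM}>0 .
\end{equation}
In both cases the algorithm fails. Its success probability is therefore at most $0.1$ for some fixed choice of the words. To prove the two theorems, it remains to satisfy \eqref{eq:cond} with $|\cB|\le A-1$ and the stated values of $T$.

\begin{remark}
Allowing occasional unrationalizable play does not help. Take $\epsilon=\Delta=\gamma=0.01$ in the games of Theorem~\ref{thm:bp}. Then $q-\bM\ge0.97$, and \eqref{eq:zeta} gives $\zeta(\Pi)>0.95$. In the CCE that efficient algorithms find, the average player takes an unrationalizable action more than $95\%$ of the time.
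\end{remark}

\subsection{Learning individually rational outcomes}

The \emph{minmax value} of player $i$ is $\min_\mu\max_bu_i(b,\mu)$, where $\mu$ ranges over product beliefs. An outcome is individually rational if it pays each player at least this much. This is the benchmark in the folk theorem for repeated games. Our construction shows that it cannot be met efficiently even with a very large error.

\begin{corollary}\label{cor:ir}
For every $\xi\in(0,1/2)$ there are $c,A_0>0$ such that the following holds for $A\ge A_0$ and $N\ge\ln A$. There is a distribution over games in which every minmax value is at least $1-\xi$, yet the output of any algorithm making fewer than $A^{cN}$ queries has average payoff at most $\xi$ with probability at least $0.9$.
\end{corollary}

\section{Conclusion}

Whether players may believe in correlation among their opponents is usually treated as a modeling choice. We have shown that it decides whether rationalizable equilibria can be learned efficiently. Independent beliefs lead to sample complexity $A^{\Theta(N)}$, and polynomial sample complexity begins at rank $\Theta(\kappa(A,\epsilon+\Delta))$.

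The sharp threshold is proved for samples and queries. Our communication and PPAD lower bounds cover only rank one, and we do not know whether they extend to all ranks below the threshold. We have also not optimized the polynomial in Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}\small
\bibitem[Alth\"ofer(1994)]{alt94} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 1994.
\bibitem[Azrieli and Shmaya(2013)]{as13} Y. Azrieli and E. Shmaya. Lipschitz games. \emph{Math. Oper. Res.}, 2013.
\bibitem[Babichenko(2016)]{bab16} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{J. ACM}, 2016.
\bibitem[Babichenko and Rubinstein(2017)]{br17} Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. \emph{STOC}, 2017. arXiv:1608.06580.
\bibitem[Barman and Ligett(2015)]{bl15} S. Barman and K. Ligett. Finding any nontrivial coarse correlated equilibrium is hard. arXiv:1504.06314, 2015.
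\bibitem[Bernheim(1984)]{ber84} B. D. Bernheim. Rationalizable strategic behavior. \emph{Econometrica}, 1984.
\bibitem[Blum and Mansour(2007)]{bm07} A. Blum and Y. Mansour. From external to internal regret. \emph{JMLR}, 2007.
\bibitem[Borgs et~al.(2010)]{bor10} C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni and C. Papadimitriou. The myth of the folk theorem. \emph{Games Econ. Behav.}, 2010.
\bibitem[Brandenburger and Dekel(1987)]{bd87} A. Brandenburger and E. Dekel. Rationalizability and correlated equilibria. \emph{Econometrica}, 1987.
\bibitem[Bun et~al.(2015)]{bnsv15} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem[Chen et~al.(2026)]{cdfgp26} F. Chen, C. Daskalakis, G. Farina, N. Golowich and C. Platanos. On the computation of sparse equilibria in normal-form games. arXiv:2612.12219, 2026.
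\bibitem[Dixon et~al.(2023)]{dpvv23} P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
\bibitem[Foster et~al.(2023)]{fgk23} D. J. Foster, N. Golowich and S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.
\bibitem[Hart and Mansour(2010)]{hm10} S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games Econ. Behav.}, 2010.
\bibitem[Hart and Nisan(2018)]{hn18} S. Hart and N. Nisan. The query complexity of correlated equilibria. \emph{Games Econ. Behav.}, 2018.
\bibitem[Jin et~al.(2021)]{jin21} C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem[Kaplan et~al.(2020)]{klmns20} H. Kaplan, K. Ligett, Y. Mansour, M. Naor and U. Stemmer. Privately learning thresholds: closing the exponential gap. \emph{COLT}, 2020.
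\bibitem[Kashin(1977)]{kas77} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 1977.
\bibitem[Nemirovski(1994)]{nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem[Pearce(1984)]{pea84} D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. \emph{Econometrica}, 1984.
\bibitem[Piliouras et~al.(2026)]{pglm26} G. Piliouras, I. Gemp, S. Liu and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.
\bibitem[Reis and Rothvoss(2022)]{rr22} V. Reis and T. Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
\bibitem[Rubinstein(2018)]{rub18} A. Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM J. Comput.}, 2018.
\bibitem[Viossat and Zapechelnyuk(2013)]{vz13} Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. \emph{J. Econ. Theory}, 2013.
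\bibitem[Wang et~al.(2022)]{wkbj22} Y. Wang, D. Kong, Y. Bai and C. Jin. Learning rationalizable equilibria in multiplayer games. arXiv:2210.11402, 2022.
\bibitem[Wu et~al.(2021)]{wxy21} J. Wu, H. Xu and F. Yao. Uncoupled bandit learning towards rationalizability: benchmarks, barriers, and algorithms. arXiv:2111.05486, 2021.
\end{thebibliography}

\appendix

\section{Omitted Proofs in Section~\ref{sec:warm}}\label{app:warm}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Let $\Gamma$ be an $n$-player game with actions $\{0,1\}$ and payoffs $U_j\in[0,1]$. Extend the payoffs multilinearly to mixed profiles $x\in[0,1]^n$. Put
\[
D_j(x)=U_j(1,x_{-j})-U_j(0,x_{-j}),\qquad r_j(x)=D_j(x)^+-x_jD_j(x).
\]
Then $r_j(x)\ge0$ is player $j$'s gain from best responding at $x$.

\textbf{The new game.}
Fix $\tau\in(0,1/4]$ and $P=\lceil\tau^{-3}\rceil$. There are $N=nP$ players $(j,l)\in[n]\times[P]$, each with actions $\{0,1,*\}$. Let
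\[
x_j(z)=\tau+(1-2\tau)\,\frac{|\{l:z_{j,l}=1\}|}{P}.
\]
Player $(j,l)$ receives $aD_j(x(z))$ for an action $a\in\{0,1\}$, and $D_j(x(z))^+-2\tau$ for $*$. Her own action does not affect $D_j$. These payoffs lie in $[-1,1]$. We compute in these units; rescaling to $[0,1]$ halves all tolerances.

\textbf{The action $*$ is not rationalizable.}
Let $x\in[\tau,1-\tau]^n$, and let $y$ have independent Bernoulli coordinates with means $x$. The variables $(y_m-x_m)/\sqrt{x_m(1-x_m)}$ are orthonormal. Their inner products with $D_j(y)$ are $\sqrt{x_m(1-x_m)}\,\partial_mD_j(x)$. Bessel's inequality gives
\[
\sum_m x_m(1-x_m)(\partial_mD_j(x))^2\le1,\qquad\text{so}\qquad \|\nabla D_j(x)\|_2^2\le2/\tau .
\]
The function $D_j$ is affine in each coordinate. Resampling the action of $(m,l)$ therefore changes $D_j(x(z))$ by at most $|\partial_mD_j(x(z))|/P$. Under any product belief, the Efron--Stein inequality gives
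\[
\mathrm{Var}\,D_j(x(z))\le\frac12\cdot P\cdot\frac{2/\tau}{P^2}\le\tau^2 .
\]
Hence $\E[D_j^+]\le(\E D_j)^++\tau$. The better of the actions $0$ and $1$ earns $(\E D_j)^+$, which exceeds the payoff of $*$ by at least $\tau$. After rescaling, $*$ is not $(1,\tau/2)$-rationalizable.

\textbf{Decoding.}
Let $\Pi$ be a $(1,\tau/2)$-rationalizable $(\tau/2)$-CCE of the rescaled game. It never uses $*$. The deviation to $*$ gives $\E_\Pi[D_j^+-z_{j,l}D_j]\le3\tau$. Average over $l$ and use $|x_j(z)-\frac1P\sum_lz_{j,l}|\le\tau$ to get
\begin{equation}\label{eq:decode}
\E_{z\sim\Pi}\,r_j(x(z))\le4\tau\qquad\text{for every }j.
\end{equation}

\textbf{Part (i).}
\citet[Theorem~2.2]{br17} prove the following for some constant $\epsilon_0\in(0,1)$. If the $U_j$ are divided between two parties, a bounded-error protocol needs $2^{\epsilon_0n}$ bits to find $x$ with $r_j(x)\le\epsilon_0$ for all but an $\epsilon_0$ fraction of the players.

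Take $\tau=\epsilon_0^2/400$. The party holding $U_j$ knows the payoffs of all players $(j,l)$. By \eqref{eq:decode} and Markov's inequality, a draw $z\sim\Pi$ has $\frac1n\sum_jr_j(x(z))\le\epsilon_0^2$ with probability at least $0.99$. In that case $x(z)$ solves their problem. Since $P$ is constant, $n=\Omega(N)$.

\textbf{Part (ii).}
For some constant $\epsilon_1\in(0,1)$, it is PPAD-hard to find $x$ with all $r_j(x)\le\epsilon_1$ in polymatrix games with two actions per player \citep{rub18}. In these games $D_j(x)$ is computable in polynomial time. Take $\tau=\epsilon_1/(4n)$, so that $N=\mathrm{poly}(n)$ and $1/N\le\tau/2$. By \eqref{eq:decode}, some $z$ in the support of $\Pi$ has $\sum_jr_j(x(z))\le\epsilon_1$. Scanning the support finds it.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Sparsification.}
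\citet[Corollary~5]{rr22} show that for $X\subseteq[-1,1]^A$ and $m\le A$, every point of $\mathrm{conv}(X)$ is within $O(\sqrt{\ln(2A/m)/m})$ in $\ell_\infty$ of an average of $m$ points of $X$. Apply this to the vectors $\hat u_i(\cdot,z_{-i})$ with $m=\lceil C\kappa\rceil\le k$ and $C\ge3$.

If $m>A$, Carath\'eodory's theorem gives zero error instead. Otherwise $\kappa=\alpha^{-2}\ln(2+A\alpha^2)$ and $2A/m\le A\alpha^2$, so the error is $O(\alpha/\sqrt C)$. Thus $\mu'$ exists when $C$ is large enough. It has rank $k$ because point masses are product distributions.

\textbf{Sample complexity.}
There are at most $NA$ phases. In each, bandit swap regret learners find an $(\epsilon/4)$-CE of the subgame with polynomially many samples \citep{bm07,jin21}. By Hoeffding's inequality and a union bound over the at most $NA^A$ deviations, the empirical distribution of polynomially many draws from it is an $(\epsilon/2)$-CE. We take all payoff estimates, including those in the first line, to accuracy $\min\{\epsilon,\Delta\}/8$. Polynomially many samples make all these steps succeed with probability $1-\delta$. We condition on this event.

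\textbf{Rationalizability.}
By induction with point beliefs, the $l$-th profile in the first line lies in $\prod_i\cR_i^l$. Hence $z_i^\star\in\cR_i$.

Now consider an action $b$ chosen for a pair $(\mu,\mu')$, and note that $\alpha/16\le\max\{\epsilon,\Delta\}/8$. If $\Delta\ge\epsilon$, then $b$ is within $\epsilon/4$ of optimal against $\mu$, and within $\epsilon/4+\Delta/4$ against $\mu'$. If $\Delta<\epsilon$, then $b$ is within $\Delta/4$ of optimal against $\mu'$, and within $\Delta/4+\epsilon/4$ against $\mu$. In both cases, $b$ loses at most $\epsilon/2$ against $\mu$ and at most $\Delta/2$ against $\mu'$. The closure property therefore preserves $S_i\subseteq\cR_i$.

\textbf{Equilibrium.}
In the last phase, each recommendation has a reply in $S_i$ that is within $\epsilon/2$ of the best reply in $\cA_i$. So every deviation gains at most $\epsilon/2$ more than some deviation into $S_i$. The latter gains at most $\epsilon/2$.
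\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:large}]
Let $\xi=\epsilon+\Delta-1$ and estimate payoffs to accuracy $\min\{\xi,\Delta\}/4$. Replace the inner loop by this rule: add $b$ to $S_i$ if $\hat u_i(b,z_{-i})\ge\epsilon-\xi/2$ for some $z$ in the support of $\Pi$. Such an action earns more than $1-\Delta$ against a point belief, so it lies in $\cR_i$. At termination, every action outside $S_i$ earns less than $\epsilon$ throughout the support. Deviating to it gains less than $\epsilon$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:select}}

We first solve a discrete problem. An \emph{$(n,K)$-sequence} is a nondecreasing sequence $p_0,\dots,p_K$ in $\{0,\dots,n\}$. Two such sequences are \emph{adjacent} if $p_r\le p'_{r+1}$ and $p'_r\le p_{r+1}$ for all $r<K$. An \emph{$(n,K,\ell)$-rule} assigns to each sequence an integer in $[p_0,p_K]$, and takes at most $\ell$ values on any family of pairwise adjacent sequences.

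\begin{lemma}\label{lem:rule}
For every $n\ge1$ there is an $(n,n,2)$-rule. Every $(n,K,\ell)$-rule yields a $(2^n-1,2K+2,3\ell)$-rule.
\end{lemma}

\begin{proof}
For the first claim, let
\[
S(p)=\max\{h\in\{0,\dots,n\}:p_{n-h}\ge h\}.
\]
The value $h=p_0$ qualifies, and $S(p)\le p_{n-S(p)}\le p_n$. Suppose $p'$ is adjacent to $p$ and $h=S(p)\ge1$. Then $p'_{n-h+1}\ge p_{n-h}\ge h$, so $S(p')\ge h-1$. The values on a pairwise adjacent family thus differ by at most one.

For the second claim, let $S$ be the given rule. Index the new sequence as $p_{-K-1},\dots,p_{K+1}$. For $0\le r\le K$, let $I_r$ be the integer interval $[p_{-r-1},p_{r+1}]$. A \emph{block of height $h$} is a set $\{j2^h,\dots,(j+1)2^h-1\}$. Let $d_r$ be the least height of a block containing $I_r$. The intervals are nested, so $d$ is an $(n,K)$-sequence.

Put $h=S(d)\in[d_0,d_K]$, and let $B$ be the block of height $h$ containing $I_0$. We claim that one of
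\[
\min B,\qquad\max B,\qquad\min B+\lfloor2^{h-1}\rfloor
\]
lies in $I_K$. There are three cases.
\begin{itemize}
\item If $h<d_K$, then $I_K$ meets $B$ without lying inside it, so it contains an endpoint of $B$.
\item If $h=d_K\ge1$, then $I_K$ meets both halves of $B$, so it contains the third point.
\item If $h=d_K=0$, then $I_K=B$ is a single point.
\end{itemize}
The new rule outputs the first of the three points that lies in $I_K$.

Now take a pairwise adjacent family. For members $p,p'$ and $r<K$, adjacency gives $I_r(p)\subseteq I_{r+1}(p')$, and hence $d_r(p)\le d_{r+1}(p')$. The sequences $d$ are therefore pairwise adjacent, and $h$ takes at most $\ell$ values. Fix one member $p^*$. For every member $p$, adjacency gives $p^*_0\in I_0(p)$. So $B$ is the block of height $h$ containing $p_0^*$, and is determined by $h$. This leaves at most $3\ell$ outputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
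Start from an $(H,H,2)$-rule and apply the second claim of Lemma~\ref{lem:rule} twice. By \eqref{eq:eta}, $2^{2^H-1}-1\ge T$. Restricting the result gives a $(T,K,18)$-rule $S$ with $K=4H+6$. Note that $\gamma=4\eta(K+2)$.

For $0\le r\le K$ and $g\in\cG$, define
\[
\theta_r=\gamma-4\eta(r+1),\qquad p_r(g)=|\{t:g_t\ge\theta_r\}|,\qquad F(g)=1+S(p(g)).
\]
If $\|g-g'\|_\infty\le4\eta$, then $p(g)$ and $p(g')$ are adjacent. If $F(g)=t$, then $p_0(g)<t\le p_K(g)+1$. Since $g$ is nonincreasing, this implies
\begin{equation}\label{eq:margin}
g_t<\gamma-4\eta\ \text{ if }t\le T,\qquad g_{t-1}\ge4\eta\ \text{ if }t\ge2 .
\end{equation}
We smooth $F$ by setting
\[
\varphi_t(g)=\left(1-\frac{\mathrm{dist}_\infty(g,F^{-1}(t))}{\eta}\right)^+,\qquad\Phi(g)=\frac{\varphi(g)}{\|\varphi(g)\|_1},
\]
with $\varphi_t=0$ when $F^{-1}(t)$ is empty. The denominator is at least $1$, because $\varphi_{F(g)}(g)=1$.

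If $\Phi_t(g)>0$, there is a \emph{witness} $g'$ with $F(g')=t$ and $\|g-g'\|_\infty<\eta$. Applying \eqref{eq:margin} to the witness proves (a) and (b).

For (c), all witnesses of points within $\eta$ of $g^\circ$ lie within $2\eta$ of $g^\circ$. Their sequences are pairwise adjacent, so $F$ takes at most $18$ values on them.

For (d), each $\varphi_t$ is $(1/\eta)$-Lipschitz. By (c), each of $\varphi(g)$ and $\varphi(g')$ has at most $18$ nonzero entries. Hence $\|\varphi(g)-\varphi(g')\|_1\le(36/\eta)\|g-g'\|_\infty$. Normalizing vectors of norm at least $1$ at most doubles their distance.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:predict}}

\begin{proof}
Write $\hat g=g(*,z_{-i})$ and $\beta_0=(6/\eta)e^{-\eta^2N/2}$. We may assume $\beta_0<1$, since otherwise the claim is trivial.

First let $z_{-i}$ have a product distribution, and put $g^\circ=\E\hat g\in\cG$. Group the positions $t\in[T]$ by the value of $\lfloor2g^\circ_t/\eta\rfloor$. This gives at most $3/\eta$ intervals, and $g^\circ$ varies by less than $\eta/2$ on each.

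Each $\hat g_t$ has bounded differences $1/N$. For an interval $[t_1,t_2]$, McDiarmid's inequality shows that each of the events
\[
\hat g_{t_1}>g^\circ_{t_1}+\eta/2,\qquad\hat g_{t_2}<g^\circ_{t_2}-\eta/2
\]
has probability at most $e^{-\eta^2N/2}$. If neither occurs, monotonicity gives
\[
g^\circ_t-\eta\le\hat g_{t_2}\le\hat g_t\le\hat g_{t_1}\le g^\circ_t+\eta\qquad\text{for all }t\in[t_1,t_2].
\]
Thus $\|\hat g-g^\circ\|_\infty\le\eta$ with probability at least $1-\beta_0$. By (c), $\E\Phi(\hat g)$ puts mass at least $1-\beta_0$ on a set of at most $18$ positions.

For a rank-$k$ belief $\mu$, it follows that $\lambda=\E_\mu\Phi(\hat g)$ puts mass at least $1-\beta_0$ on a set $J$ of at most $18k$ positions. When $t\sim\lambda$ is conditioned on $J$, the symbol $c_t(i)$ takes at most $18k$ values. So some $b\in\cB$ satisfies
\[
\sum_t\lambda_tM(b,c_t(i))\ge(1-\beta_0)\val_{18k}\ge\val_{18k}-\beta_0 .
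\]
Finally, $\|g(b,z_{-i})-\hat g\|_\infty\le1/N$. By (d), $u_i(b,\mu)$ differs from the sum on the left by at most $72/(\eta N)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Fix the algorithm's randomness. We may assume that it makes fewer than $T$ queries and outputs a distribution on every sequence of answers.

For $j<T$, define $g^{(j)}$ as in \eqref{eq:score} but with the maximum restricted to $\tau<j$, an empty maximum being $0$. Let $u^{(j)}$ be the game \eqref{eq:game} with $g^{(j)}$ in place of $g$. Since $g_t^{(j)}=0$ for $t\ge j$, property (b) shows that $\Phi(g^{(j)}(z))$ is supported on $[j]$. Hence $u^{(j)}$ depends only on $c_1,\dots,c_j$.

Consider a simulated run in which the $j$-th query $z^j$ is answered using $u^{(j)}$. Then $z^j$ depends only on $c_1,\dots,c_{j-1}$, so
\[
\Pr[s_\tau(z^j)>\bM+\gamma]\le\rho\qquad\text{for }j\le\tau\le T .
\]
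With probability at least $1-T^2\rho$, none of these events occurs. In that case $g^{(j)}(z^j)=g(z^j)$ for all $j$, and by induction the simulated run equals the real run.

The simulated output $\Pi'$ is independent of $c_T$, so $\E\,\Pi'\{z:g_T(z)>0\}\le\rho$. By Markov's inequality and a union bound, with probability at least $1-T^2\rho-\rho/\gamma$ the real output satisfies
\begin{equation}\label{eq:end}
\Pi\{z:g_T(z)>0\}\le\gamma .
\end{equation}

Take a profile $z$ with $g_T(z)=0$, and let $f(z)$ be its fraction of quitters. By (b), $\Phi_{T+1}(g(z))=0$. By (a), every $t$ in the support of $\Phi(g(z))$ has $s_t(z)\le\bM+2\gamma$. Since $M(*,\cdot)=\bM$,
\[
\frac1N\sum_iu_i(z)=\sum_{t\le T}\Phi_t(g(z))s_t(z)+(q-\bM)f(z)\le\bM+2\gamma+(q-\bM)f(z).
\]
Average over $\Pi$. By \eqref{eq:end}, the remaining profiles contribute at most $\gamma$.
\end{proof}

\subsection{Two tables}

The \emph{list table} with parameters $m\le Q$ has $\Sigma=[Q]$. Its guesses are the $m$-element subsets of $[Q]$, and $M(b,\sigma)$ is the indicator of $\sigma\in b$. It has $\bM=m/Q$ and $\val_m=1$.

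The second table gives a smaller advantage with far fewer guesses.

\begin{lemma}[Sign table]\label{lem:sign}
For all integers $d,h\ge1$ there is a table with $100h\,2^d$ guesses and $\bM=1/2$ such that $\val_m\ge\frac12+\frac1{8\sqrt h}$ whenever $m\le dh/2$.
\end{lemma}

\begin{proof}
Let $n=100h$. We first find $\chi_1,\dots,\chi_n\in\{\pm1\}^h$ with
\begin{equation}\label{eq:kashin}
\frac1n\sum_r|\langle\chi_r,v\rangle|\ge\frac12\|v\|_2\qquad\text{for all }v\in\mathbb R^h .
\end{equation}
This is a standard fact in the style of \citet{kas77}, and we include the argument. Draw the $\chi_r$ independently and uniformly. Khintchine's inequality gives $\E|\langle\chi_1,v\rangle|\ge\|v\|_2/\sqrt2$. With independent random signs $\xi_r$, symmetrization and the contraction principle give
\[
\E\sup_{\|v\|_2\le1}\Big(\E|\langle\chi_1,v\rangle|-\frac1n\sum_r|\langle\chi_r,v\rangle|\Big)\le2\,\E\Big\|\frac1n\sum_r\xi_r\chi_r\Big\|_2\le2\sqrt{h/n}=\frac15 .
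\]
Since $1/\sqrt2-1/5>1/2$, some outcome satisfies \eqref{eq:kashin}.

Let $\Sigma=[d]\times[h]$, with uniform distribution $\nu$. For $b=(r,\omega)\in[n]\times\{\pm1\}^d$, put
\[
\psi_b(j,y)=\omega_j\chi_r(y),\qquad M(b,\sigma)=\frac12+\frac{\psi_b(\sigma)-\langle\psi_b,\nu\rangle}4\in[0,1].
\]
Every row has average $1/2$.

Let $w$ be a distribution supported on at most half of $\Sigma$. Then $v=w-\nu$ has $\|v\|_1\ge1$, and guess $b$ earns $\frac12+\frac14\langle\psi_b,v\rangle$. Split $v$ into blocks $v_1,\dots,v_d\in\mathbb R^h$. Choosing the best $\omega$ and averaging over $r$ gives
\[
\max_b\langle\psi_b,v\rangle=\max_r\sum_j|\langle\chi_r,v_j\rangle|\ge\frac12\sum_j\|v_j\|_2\ge\frac{\|v\|_1}{2\sqrt h}\ge\frac1{2\sqrt h}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
Set $\gamma=\alpha/10$, $X=\gamma^2N$ and $T=\lceil e^{X/2}\rceil=\lceil e^{\alpha^2N/200}\rceil$. We verify \eqref{eq:cond}. Its first condition reads $\val_{18k}-\bM\ge3\alpha/2$. Since $1\le k\le cA$, taking $c$ small ensures $A\ge400$.

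\textbf{The table for $\alpha\le1/12$.}
Use Lemma~\ref{lem:sign} with
\[
h=\min\big\{\lfloor(12\alpha)^{-2}\rfloor,\lfloor A/400\rfloor\big\}\ge1,\qquad d=\Big\lfloor\log_2\frac A{200h}\Big\rfloor\ge1 .
\]
There are at most $A/2$ guesses, and $1/(8\sqrt h)\ge3\alpha/2$. It remains to check that $dh\ge36k$.

If $h=\lfloor A/400\rfloor$, then $dh\ge A/800$. Otherwise $1/(288\alpha^2)\le h\le1/(144\alpha^2)$, and
\[
d\ge\max\{1,\ \log_2(0.72A\alpha^2)-1\}=\Omega(\ln(2+A\alpha^2)).
\]
In both cases $dh=\Omega(\kappa(A,\alpha))$, which is at least $36k$ when $c$ is small.

\textbf{The table for $1/12<\alpha\le1/2$.}
Use the list table with $m=18k$ and $Q=4m$. Then $\val_{18k}-\bM=3/4\ge3\alpha/2$. Here $k\le144c\ln(2+A)$. For small $c$, the number of guesses is at most $2^{72k}\le\sqrt{2+A}\le A-1$.

\textbf{The other two conditions.}
By taking $C$ large, we may assume that $X$ exceeds any given universal constant and that $\ln(1/\gamma)\le\sqrt X$. Hoeffding's inequality gives $\rho\le e^{-2X}$. Therefore
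\[
T^2\rho+\rho/\gamma\le4e^{-X}+e^{\sqrt X-2X}\le0.1 .
\]
By \eqref{eq:eta}, $\eta\ge\gamma/(C_1\ln X)$ for a universal constant $C_1$. Hence
\[
\frac\beta\gamma\le\frac{72C_1\ln X}X+6C_1(\ln X)\exp\Big(2\sqrt X-\frac X{2C_1^2\ln^2X}\Big),
\]
which is at most $1$ for large $X$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bp} and Corollary~\ref{cor:ir}}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Fix a constant $\gamma\in(0,1)$, to be chosen at the end. Use the list table with $m=18k$ and $Q=\lfloor(A-1)^{1/m}\rfloor$. It has at most $Q^m\le A-1$ guesses, and $\val_{18k}=1$. If $A_0$ is large in terms of $k$ and $\gamma$, then $\bM=m/Q$ satisfies $\bM\le\gamma$ and $e\bM/\gamma\le A^{-1/(20k)}$.

For fixed $z$, the score $s_1(z)$ is an average of $N$ independent variables in $[0,1]$, each with mean $\bM$. The Chernoff bound gives
\[
\rho\le(e\bM/\gamma)^{\gamma N}\le\rho_0:=A^{-\gamma N/(20k)} .
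\]
Take $T=\lceil\rho_0^{-1/3}\rceil\ge A^{\gamma N/(60k)}$. Then $T^2\rho+\rho/\gamma\le4\rho_0^{1/3}+\rho_0/\gamma\le0.1$ for large $A_0$.

Since $\ln A\le N$, we have $\ln T=O(N^2)$, and so $\eta=\Omega(\gamma/\ln N)$. Thus $\beta\to0$ as $N\to\infty$, uniformly in $A$. Since $N\ge\ln A_0$, we get $\beta\le\gamma$ for large $A_0$.

The last two conditions of \eqref{eq:cond} therefore hold for every fixed $\gamma$. The first holds for any $\gamma\le(1-\epsilon-\Delta)/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ir}]
Take the table and chain length of the preceding proof with $k=1$ and $\gamma=\xi/4$, and restrict every player to $\cB$. By Lemma~\ref{lem:predict}, every minmax value is at least $1-\gamma$. An algorithm for the restricted game is an algorithm for \eqref{eq:game} that never uses $*$. By Lemma~\ref{lem:hard}, with probability at least $0.9$ its output has average payoff at most $\bM+3\gamma\le\xi$.
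\end{proof}

\end{document}
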